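# How many optimal values does a countably infinite linear program have?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghate's natural dual of a countably infinite linear program is defined once a pair of sequence spaces has been chosen. The same data can satisfy strong duality on two such pairs with different optimal values. We determine which sets of values arise in this way for staircase programs, counting a value when both the primal and the dual attain it.

Suppose that the number of variables per period is bounded. With one state variable, the sets that arise are exactly the $F_\sigma$ sets of Lebesgue measure zero. With two state variables, they are exactly the analytic sets. In each case, a single matrix with entries $0,\pm1$, stationary after an initial period, produces all of these sets for suitable time-varying, possibly unbounded, costs and right hand sides. In contrast, an integer staircase matrix with bounded subdeterminants and $w$ state variables allows at most $2^w$ values, and this bound is attained.

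## 1 Introduction

A countably infinite linear program (CILP) is specified by a matrix $A$, a right hand side $b$, a cost sequence $c$, and a space in which the variables lie. In a planning application, the first three come from the problem, while the fourth is usually picked by the analyst so that duality works. We ask how much of the optimal value is decided by this last choice.

### 1.1 The freedom in choosing sequence spaces

Martin et al. [9] identified a conflict between interior point conditions and duals that use the ordinary transpose of $A$. Ghate [4] avoided it by working with any primal space $X$ and dual space $Y$ on which the objectives converge and the double series $\sum a_{ij}x_jy_i$ converges absolutely. On such a pair, feasible complementary solutions are optimal and have equal objective values. His general formulation takes $X$ as large as possible, but his examples and applications select spaces to suit the problem, such as $(l_\infty,l_1)$, $(l_1,l_\infty)$, and weighted versions of these. We allow the same freedom.

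Two analysts may then both prove strong duality for the same $A,b,c$ and report different values. Example 2.3 shows this for a very simple network. We call each value obtainable in this way a *natural value*, and write $\Sigma(A,b,c)$ for the set of natural values.

### 1.2 Earlier work

Grinold [5] observed that complementary slackness need not imply optimality over an infinite horizon. Romeijn et al. [13] and Romeijn and Smith [12] obtained strong duality for staircase programs under transversality conditions. Lahiri [8] recently gave sufficient conditions of this kind for a one-dimensional state. These results concern one fixed primal problem.

Sensitivity to the formulation is also known. Basu et al. [2] showed that changing the constraint space of a semi-infinite program can change its dual value while the primal stays the same. Aharoni et al. [1] proved max-flow min-cut theorems for several classes of flows that differ in their behavior at infinity. To our knowledge, the set of all values with strong duality has not been bounded or characterized. An analogue in another subject is Kaufman's representation of analytic sets by point spectra of operators [6].

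### 1.3 Our contributions

A *state variable* is a variable that appears in the constraints of the next period. The *width* of a staircase program is the largest number of state variables in a period. We prove three results.

1. If $A$ is an integer matrix with bounded subdeterminants and width $w$, then $\Sigma$ has at most $2^w$ elements. Network matrices attain this bound (Theorem 3.1).
2. If $A$ has width one, then $\Sigma$ is an $F_\sigma$ set, that is, a countable union of closed sets. If the number of variables per period is also bounded, then $\Sigma$ has measure zero (Theorems 4.2 and 4.5). One fixed matrix, with width one and at most six variables per period, realizes every $F_\sigma$ null set (Theorem 5.2).
3. The set $\Sigma$ is analytic for every staircase program. One fixed matrix, with width two and at most ten variables per period, realizes every analytic set (Theorem 6.1).

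Thus, with one state variable and periods of bounded size, the natural values can be exactly the rationals, but they cannot fill an interval. With two state variables, they can be all real numbers, exactly the irrationals, or a non-Borel set. The two fixed matrices are stationary after period 0. The data $b$ and $c$ are not stationary and need not be bounded.

## 2 Problem formulation and certificates

Throughout, $A$ is a *staircase* matrix. Its rows and columns are divided into finite groups, called periods $0,1,2,\ldots$, and a variable of period $n$ appears only in constraints of periods $n$ and $n+1$. For linear spaces $X,Y$ of real sequences, consider

$$(P)\quad \inf\Big\{\sum_j c_jx_j: Ax=b,\ x\ge0,\ x\in X\Big\},$$

$$(D)\quad \sup\Big\{\sum_i b_iy_i: A^{T}y\le c,\ y\in Y\Big\}.$$

For staircase matrices, the hypotheses of [4] reduce to the following.

**H1.** Both objective series converge for all $x\in X$ and $y\in Y$.

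**H2.** $\sum_{i,j}|a_{ij}x_jy_i|<\infty$ for all $x\in X$ and $y\in Y$.

A real number $v$ belongs to $\Sigma=\Sigma(A,b,c)$ if, for some pair satisfying H1 and H2, both $(P)$ and $(D)$ have optimal solutions of value $v$.

Let $r=c-A^Ty$. A *certificate* is a pair of sequences $s=(x,y)$ such that

$$Ax=b,\qquad x\ge 0,\qquad r\ge0,\qquad r_jx_j=0\ \ \forall j,\qquad \|s\|:=\sum_{i,j}|a_{ij}x_jy_i|<\infty .$$

We call $\|s\|$ its *mass*. Both $\sum|c_jx_j|$ and $\sum|b_iy_i|$ are at most $\|s\|$, and we put $v(s)=\sum c_jx_j=\sum b_iy_i$.

A set of reals is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. Images of Borel subsets of Polish spaces under real Borel functions are analytic, and analytic sets are Lebesgue measurable [7].

**Lemma 2.1.** *The natural values are exactly the values of certificates. Each is obtained with $X$ a weighted $l_\infty$ space and $Y$ a weighted $l_1$ space. The set $\Sigma$ is analytic.*

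*Proof.* As in [4], H1 and H2 give $\sum c_jx_j-\sum b_iy_i=\sum r_jx_j\ge0$ for feasible $x,y$. So a feasible pair in $X\times Y$ is optimal with equal values if and only if it is a certificate.

Given a certificate $(x,y)$, choose $\epsilon_j>0$ with $\sum_j\epsilon_j(|c_j|+\sum_i|a_{ij}y_i|)<\infty$, and put $\xi_j=x_j+\epsilon_j$. Choose $\omega_i>\sum_j|a_{ij}|\xi_j$ with $\sum\omega_i|y_i|<\infty$. Then $\omega_i>|b_i|$, and the spaces

$$X=\{x':\sup_j|x'_j|/\xi_j<\infty\},\qquad Y=\Big\{y':\sum_i\omega_i|y'_i|<\infty\Big\}$$

satisfy H1 and H2 and contain $x$ and $y$. Finally, the certificates form a Borel set in the product topology, and $v$ is a Borel function on it. ∎

Let $p_n(s)$ be the vector of state variables of period $n$. The *price* of such a variable $j$ is $-\sum_i a_{ij}y_i$, summed over the rows of period $n+1$. Let $\pi_n(s)$ be the vector of these prices. Writing $j\le n$ for the variables of periods $0,\ldots,n$, define

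$$C_n(s)=\sum_{j\le n}c_jx_j(s),\qquad D_n(t,s)=\sum_{j\le n}x_j(t)r_j(s),\qquad e_n(s)=|\pi_n(s)|\cdot p_n(s).$$

The numbers $D_n(t,s)$ are non-negative and increase to a limit $D(t,s)\le\infty$. Also, $|C_n(s)|\le\|s\|$ and $\sum_ne_n(s)\le\|s\|$.

**Lemma 2.2.** *For certificates $s$ and $t$,*

$$C_n(t)-C_n(s)=D_n(t,s)+\pi_n(s)\cdot\big(p_n(s)-p_n(t)\big).\tag{1}$$

*The same holds if $t$ is merely a non-negative solution of the constraints of periods $0,\ldots,n$.*

*Proof.* Expanding $r(s)$ gives $D_n(t,s)=C_n(t)-\sum_i b_iy_i(s)+\pi_n(s)\cdot p_n(t)$, where $i$ runs over periods $0,\ldots,n$. Subtract the same equation with $t=s$. ∎

**Example 2.3.** Minimize $z$ over non-negative variables subject to $z+p_0=1$ and $p_n-p_{n-1}=0$ for $n\ge1$. The dual constraints are $y_0\le1$ and $y_n\le y_{n+1}$. In a certificate with $p_0>0$, the sequence $y$ is constant. Finite mass then forces $y=0$, and hence $z=0$. If $p_0=0$, then $z=1$, which is certified by $y\equiv1$. So $\Sigma=\{0,1\}$. Strong duality holds with value 0 on $(l_\infty,l_1)$ and with value 1 on $(l_1,l_\infty)$.

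## 3 Matrices with bounded subdeterminants

In Example 2.3, a certificate makes either the state or its price vanish. For network matrices, and more generally under bounded subdeterminants, such choices account for all of the ambiguity.

**Theorem 3.1. Finitely many values:** *Suppose $A$ is an integer staircase matrix of width $w$ whose square subdeterminants are bounded in absolute value. Then $\Sigma(A,b,c)$ has at most $2^w$ elements for all real $b,c$. Equality is possible with $A$ totally unimodular.*

*Proof.* Let $\Delta\ge1$ bound the subdeterminants. Let $I_n(s)$ be the set of state variables $j$ of period $n$ with $p_{n,j}(s)\le|\pi_{n,j}(s)|$. Among any $2^w+1$ certificates, there are two, $s$ and $t$, with $I_n(s)=I_n(t)=:I_n$ for infinitely many $n$. We show that $v(s)=v(t)$.

Fix such an $n$, and put $\delta_n=\max\{e_n(s),e_n(t)\}^{1/2}$. For both certificates, the states in $I_n$ and the prices outside $I_n$ are at most $\delta_n$ in absolute value.

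Let $\xi=x(t)-x(s)$. Its restriction to periods $0,\ldots,n$ lies in the kernel of the truncated matrix. It is therefore a sum $\sum_g\lambda_gg$, with $\lambda_g>0$, of kernel vectors of minimal support whose non-zero entries agree in sign with $\xi$ [11]. By Cramer's rule, we may scale each $g$ so that its non-zero entries have absolute values in $[1,\Delta]$.

Complementarity gives $r(s)\cdot g\ge0\ge r(t)\cdot g$. If $\hat g$ denotes the period-$n$ state part of $g$, these inequalities read

$$-\pi_n(s)\cdot\hat g\le c\cdot g\le-\pi_n(t)\cdot\hat g .$$

Thus $|c\cdot g|\le w\Delta\delta_n$ whenever $g$ vanishes on $I_n$.

Let $J$ be a finite set of variables, all in periods up to $n$. The vectors $g$ that vanish on $I_n$ but not on $J$ have total weight $\sum\lambda_g\le\sum_{j\in J}|\xi_j|$. Those that do not vanish on $I_n$ have total weight at most $w\delta_n$, which bounds the contribution of their coordinates in $J$. Every remaining term $\lambda_gc_jg_j$ has $j\notin J$. Hence

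$$|C_n(t)-C_n(s)|\le w\Delta\delta_n\sum_{j\in J}(|\xi_j|+|c_j|)+\sum_{j\notin J}|c_j\xi_j|.$$

Let $n\to\infty$ and then enlarge $J$. This gives $v(s)=v(t)$.

For equality, take $w$ disjoint copies of Example 2.3 with costs $1,2,\ldots,2^{w-1}$. Then $\Sigma=\{0,1,\ldots,2^w-1\}$. ∎

## 4 One state variable

In this section, $A$ has width one and arbitrary real entries. If a period has no state variable, we set $p_n=\pi_n=0$. All quantities with index $-1$ are zero. Since states are non-negative, (1) implies

$$p_n(t)\le p_n(s)\ \Longrightarrow\ |C_n(t)-C_n(s)-D_n(t,s)|\le e_n(s).\tag{2}$$

It also shows that

$$W_n(s,t):=\big(p_n(s)-p_n(t)\big)\big(\pi_n(t)-\pi_n(s)\big)=D_n(s,t)+D_n(t,s)$$

is non-negative and non-decreasing in $n$. This is the value-loss monotonicity of turnpike theory [10].

**Lemma 4.1.** *If $p_n(t)\le p_n(s)$ infinitely often, then $v(t)-v(s)=D(t,s)$. If $v(t)>v(s)$, then $p_n(t)<p_n(s)$ for all large $n$, and for every $n$,*

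$$C_n(t)-C_n(s)\le v(t)-v(s)+e_n(s)+e_n(t).\tag{3}$$

*Proof.* The first claim follows from (2) in the limit. The second follows from the first with $s$ and $t$ exchanged, since $D\ge0$. For (3), apply (2). If $p_n(t)\le p_n(s)$, use $D_n(t,s)\le v(t)-v(s)$. Otherwise, use $D_n(s,t)\ge0$. ∎

### 4.1 The topological restriction

**Theorem 4.2. Countable union of closed sets:** *If $A$ has width one, then $\Sigma$ is an $F_\sigma$ set.*

*Proof.* Fix certificates with $v(s^+)>v(s^-)$. For integers $M,N$, let $K_{M,N}$ consist of the certificates $s$ of mass at most $M$ such that

$$p_n(s^+)\le p_n(s)\le p_n(s^-),\qquad \pi_n(s^-)\le\pi_n(s)\le\pi_n(s^+),\qquad n\ge N.$$

By Lemma 4.1 and $W_n\ge0$, every certificate with $v(s^-)<v(s)<v(s^+)$ lies in one of these sets. Countably many pairs $s^\pm$ cover $\Sigma$ in this way, apart from its maximum and minimum if they exist. It thus suffices to show that $v(K_{M,N})$ is compact.

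The set $K_{M,N}$ is closed in the product topology, by Fatou's lemma. On it,

$$v(s)=v(s^+)-D(s^+,s)=v(s^-)+D(s,s^-).$$

Both $D$ terms are lower semicontinuous in $s$. So $v$ is continuous on $K_{M,N}$.

Merge periods $0,\ldots,N$ into one period, and take $s=(x,y)\in K_{M,N}$. First hold $y$ and all states fixed. In each period, the feasible primal variables complementary to $y$ form a polyhedron in the non-negative orthant. Their contribution to the mass is linear and non-negative, so we may replace them by a vertex that minimizes it. Next hold the new $x$ and all prices fixed. In each period, do the same for the dual variables, within a closed orthant that contains them.

The first step preserves $y$ and the second preserves $x$. The result is therefore a member of $K_{M,N}$ with the same value as $s$. In each period, the chosen vertices solve one of finitely many nonsingular systems. The right hand sides of these systems are bounded independently of $s$, because the states and prices are. Hence all the new certificates lie in one product $\mathcal B$ of compact intervals, and $v(K_{M,N})=v(K_{M,N}\cap\mathcal B)$ is compact. ∎

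### 4.2 The restriction on measure

Write $s\preceq_m t$ if $p_m(s)\le p_m(t)$ and $\pi_m(s)\ge\pi_m(t)$. Any two certificates are comparable, because $W_m\ge0$. Moreover, $s\preceq_ms'\preceq_mt'\preceq_mt$ implies $W_m(s,t)\ge W_m(s',t')$.

**Lemma 4.3.** *Suppose $s\preceq_m u\preceq_m t$, with $W_m(s,u)>0$ and $W_m(u,t)>0$. If $x(s)$ and $x(t)$ have the same support in period $m$, then $W_{m-1}(s,u)=W_m(s,u)$.*

*Proof.* Equation (1) gives the three-point identity, familiar for Bregman distances [3],

$$\big(\pi_n(s)-\pi_n(u)\big)\big(p_n(t)-p_n(u)\big)=D_n(t,s)-D_n(t,u)-D_n(u,s).$$

This quantity is positive at $n=m$. It is at least as large at $n=m-1$, since equal supports give $D_m(t,s)=D_{m-1}(t,s)$. Both statements also hold with $s$ and $t$ exchanged. The product of the two left hand sides is $W_n(s,u)W_n(u,t)$. Therefore

$$W_{m-1}(s,u)W_{m-1}(u,t)\ge W_m(s,u)W_m(u,t)>0.$$

Since $0\le W_{m-1}\le W_m$, both factors are unchanged. ∎

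The next lemma shows that the number of well-separated certificates grows at most linearly with the horizon.

**Lemma 4.4.** *Suppose each period has at most $d$ variables. Let $s_1,\ldots,s_L$ be certificates of mass at most $M$, with $p_n(s_i)<p_n(s_{i+1})$ and $W_n(s_i,s_{i+1})>6M$ for all $i<L$. Then $L\le9\cdot4^d(n+1)$.*

*Proof.* Let $i<k$ and $m\le n$. By (2), $D_m(s_i,s_k)\le D_n(s_i,s_k)\le3M$. If $p_m(s_k)\le p_m(s_i)$, then (2) also gives $D_m(s_k,s_i)\le3M$. Thus

$$i<k,\quad W_m(s_i,s_k)>6M\ \Longrightarrow\ p_m(s_i)<p_m(s_k).\tag{4}$$

Form $\lfloor L/3\rfloor$ disjoint consecutive triples $(\alpha,\beta,\gamma)$ from the list. For each, record the first $m$ at which both $W_m(\alpha,\beta)$ and $W_m(\beta,\gamma)$ exceed $6M$. Record also the supports of $x(\alpha)$ and $x(\beta)$ in period $m$. There are at most $4^d(n+1)$ possible records. It suffices to show that no three triples share one.

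Suppose $(\alpha_i,\beta_i,\gamma_i)$, $i=1,2,3$, do, in this order in the list. By (4), $\alpha_i\preceq_m\beta_i\preceq_m\gamma_i$. We also have

$$\beta_i\preceq_m\alpha_{i+1},\qquad\gamma_i\preceq_m\beta_{i+1}.$$

Indeed, failure of either relation would give $\alpha_{i+1}\preceq_m\gamma_i$ with $W_m(\gamma_i,\alpha_{i+1})>6M$, contrary to (4). It follows that

$$W_m(\beta_1,\alpha_3)\ge W_m(\alpha_2,\beta_2)>0,\qquad W_m(\gamma_1,\beta_3)\ge W_m(\beta_2,\gamma_2)>0.$$

Apply Lemma 4.3 to $(\alpha_1,\beta_1,\alpha_3)$ and to $(\beta_1,\gamma_1,\beta_3)$. Both $W_{m-1}(\alpha_1,\beta_1)$ and $W_{m-1}(\beta_1,\gamma_1)$ then exceed $6M$, contradicting the choice of $m$. ∎

**Theorem 4.5. Measure zero:** *If $A$ has width one and a bounded number of variables per period, then $\Sigma$ has Lebesgue measure zero.*

*Proof.* Let $d$ be the bound. Fix $M$ and certificates with $v(s^+)>v(s^-)$. Let $\mathcal Z$ be the set of certificates of mass at most $M$ with values strictly between these two. It suffices to prove that $Z=v(\mathcal Z)$ is null.

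Fix $\epsilon>0$. For $n\ge2$, put

$$\eta_n=\frac{\epsilon}{n\log n},\qquad \mathcal Z_n=\{s\in\mathcal Z:e_n(s)\le\eta_n\},\qquad Z_n=v(\mathcal Z_n).$$

The sets $Z$ and $Z_n$ are analytic, hence measurable. For each $v\in Z$, the sum of $\eta_n$ over those $n$ with $v\notin Z_n$ is at most $M$. Integration gives $\sum\eta_n|Z\setminus Z_n|\le M|Z|<\infty$. Since $\sum\eta_n=\infty$,

$$|Z|=\limsup_n|Z_n|.\tag{5}$$

*Step 1: covering the truncated values.* Fix a large $n$, and omit this index from $C,p,\pi,W,\eta$. Suppose $t_1,\ldots,t_R\in\mathcal Z_n$ satisfy $C(t_i)-C(t_{i+1})\ge3\eta$. By (1),

$$\pi(t_i)\big(p(t_{i+1})-p(t_i)\big)\ge3\eta.$$

As $|\pi(t_i)|p(t_i)\le\eta$, this forces $\pi(t_i)>0$, $\pi(t_i)p(t_{i+1})\ge3\eta$, and $p(t_{i+1})\ge3p(t_i)$. Consequently,

$$W(t_i,t_{i+k})\ge\pi(t_i)p(t_{i+k})-2\eta\ge(3^k-2)\eta .$$

For $k=\lceil2\log n\rceil$ and large $n$, this exceeds $6M$. Lemma 4.4, applied to every $k$th term, gives $R\le9\cdot4^d(n+1)k$. Thus $R\eta\le27\cdot4^d\epsilon$ for large $n$. Taking $R$ maximal, we can divide $\mathcal Z_n$ into $R$ groups, on each of which $C$ varies by at most $6\eta$.

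*Step 2: controlling the tails.* The convex hulls of the value sets of these groups cover $Z_n$. Any finite family of intervals has a disjoint subfamily with at least half the measure of the union. We can therefore choose at most $R$ pairs $t_i,s_i$, each pair within one group, such that

$$v(t_1)>v(s_1)>v(t_2)>v(s_2)>\cdots,\qquad\sum_i\big(v(t_i)-v(s_i)\big)\ge|Z_n|/4.$$

Put $T=v-C$. By (3), $T(t)-T(s)\ge-e_n(t)-e_n(s)$ whenever $v(t)>v(s)$. Telescoping along $s^+,t_1,s_1,t_2,\ldots,s^-$ gives

$$\sum_i\big(T(t_i)-T(s_i)\big)\le T(s^+)-T(s^-)+e_n(s^+)+e_n(s^-)+2R\eta .$$

The terms involving $s^\pm$ tend to zero as $n\to\infty$. Hence $|Z_n|/4\le8R\eta+o(1)$. By (5), $|Z|\le864\cdot4^d\epsilon$, and $\epsilon$ was arbitrary. ∎

## 5 A stationary model that realizes all $F_\sigma$ null sets

### 5.1 The model and its certificates

For $w\in\{1,2\}$, consider non-negative variables that satisfy $\sum_{l=1}^wp_0^l=1$ and, for $n\ge1$ and $l\le w$,

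$$p_n^l-p_{n-1}^l-z_n^l=0,\tag{6}$$

$$z_n^l-p_{n-1}^l\ge-\sigma_n^l,\tag{7}$$

$$z_n^l-u_n\ge0,\tag{8}$$

$$u_n+\bar u_n=q_n.\tag{9}$$

One may view $p^l$ as a liability whose part above the threshold $\sigma_n^l$ doubles in period $n$. An *offer* of size $q_n$ and rate $\rho_n\ge0$ is also available. Accepting $u_n$ units requires each liability to grow by at least $u_n$. The cost in period $n$ is either $-\rho_nu_n$ (a *reward*) or $\rho_n\bar u_n$ (a *penalty*). The cost in period 0 is $c_0\sum_lp_0^l=c_0$.

After surplus variables are added, the constraint matrix $A_w$ has entries $0,\pm1$, width $w$, and $4w+2$ variables in each period $n\ge1$. It is stationary from period 1 on. Thresholds, sizes and rates enter only $b$ and $c$. Replacing the initial right hand side by $-1$ gives $\Sigma=\emptyset$, so we only need to realize non-empty sets.

We say that non-negative numbers $\pi_n^l,\mu_n^l,\nu_n^l$ *support* a feasible plan in period $n$ if the following hold.

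**C1.** $\pi_{n-1}^l=\pi_n^l+\mu_n^l$. Also, $\mu_n^l+\nu_n^l\le\pi_n^l$, with equality if $z_n^l>0$.

**C2.** $\mu_n^l=0$ unless (7) is tight, and $\nu_n^l=0$ unless (8) is tight.

**C3.** $u_n=q_n$ if $\sum_l\nu_n^l<\rho_n$, and $u_n=0$ if $\sum_l\nu_n^l>\rho_n$.

**Lemma 5.1.** *If C1–C3 hold for all $n>N$, then there are dual variables for these periods that are feasible and complementary there, with state prices $\pi_n$ for $n\ge N$. Their contribution to the mass is finite if $\sum_n\pi_n\cdot p_n<\infty$ and the cost series converges absolutely.*

*Proof.* Assign $\pi_n^l,\mu_n^l,\nu_n^l$ to (6), (7), (8). Assign $\min\{c(u_n)+\sum_l\nu_n^l,\ c(\bar u_n)\}$ to (9), where $c(\cdot)$ denotes a cost coefficient. The reduced cost of $p_n^l$ is zero, and that of $z_n^l$ is $\pi_n^l-\mu_n^l-\nu_n^l$. Conditions C2 and C3 handle the other variables.

Rows (6), (7), (8) contribute at most $2$, $1$, $2$ times $\pi_n\cdot p_n$ to the mass, respectively. Row (9) contributes at most $\pi_n\cdot p_n$ plus the absolute cost of the period. ∎

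### 5.2 The construction with one liability

**Theorem 5.2. Realization with one state variable:** *The sets $\Sigma(A_1,b,c)$, as $b$ and $c$ vary, are exactly the $F_\sigma$ subsets of $\mathbb R$ of measure zero.*

*Proof.* Necessity follows from Theorems 4.2 and 4.5. Let $S$ be a non-empty $F_\sigma$ null set, choose $c_0\in S$, and put $E=c_0-S$. The *gain* of a plan is minus its cost after period 0. We arrange that the gains of certificates are exactly the points of $E$.

*Step 1: finite approximations of $E$.* Write $E$ as an increasing union of compact sets $E_m$, $m\ge1$, with $0\in E_1$. Choose compact sets $\emptyset=U_0\subseteq U_1\subseteq\cdots$, disjoint from $E$, whose union has full measure. Define

$$H_k(t)=\int_0^t\mathbf 1_{U_k}.$$

Then $H_k(t)\to t$, and $H_{k+1}-H_k$ is non-decreasing. Each $H_k(E_m)$ is finite, since $H_k$ is locally constant near the compact set $E_m$.

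Call the level sets of $H_k$ the *cells* of level $k$. They are closed intervals, and each cell of level $k+1$ lies in a *parent* cell of level $k$. The *label* of a cell is the least $m$ for which it meets $E_m$, or $\infty$ if there is none. A cell of level $k$ is *marked* if it is unbounded, or if its label is at most $k$ and equals the label of its parent. Let $B_k$ be the finite set of values of $H_k$ on marked cells.

We have $0\in B_k$. Every marked cell has a marked child: an unbounded child if the cell is unbounded, and otherwise a child with the same label. Furthermore:

(a) *If $t\in E$, the cell containing $t$ is marked at all large levels.* These cells shrink to $t$, so their label eventually equals the least $m$ with $t\in E_m$.

(b) *If marked cells $J_k$ are eventually nested and $H_k(J_k)$ has a finite limit, that limit is in $E$.* The values on unbounded cells tend to $\pm\infty$, so the $J_k$ are eventually bounded. Their labels are then eventually equal to some $m$. By compactness they eventually share a point $t\in E_m$, and $H_k(J_k)\to t$.

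In passing from level $k$ to level $k+1$, write $B_{k+1}=\{\beta_0<\cdots<\beta_r\}$. Let $\alpha_i$ be the value of $H_k$ on the parent of the cell with value $\beta_i$. The sequence $\alpha_i$ is non-decreasing, runs from $\min B_k$ to $\max B_k$, and includes all of $B_k$. Also,

$$\Delta_i:=(\beta_{i+1}-\alpha_{i+1})-(\beta_i-\alpha_i)\ge0.$$

Let $i^*$ be the index with $\beta_{i^*}=0$, so that $\alpha_{i^*}=0$. Choose non-decreasing positive integers $T_k$ such that distinct members of $\{\alpha_0,\ldots,\alpha_r\}$ differ by more than $2/T_k$.

*Step 2: the data.* For $p\ge1$, let $g(p)$ be the largest gain over the periods defined so far, subject to the final state being at most $p$. Initially $g=0$. We use two kinds of periods. Both keep $g$ concave, piecewise linear, non-decreasing and eventually constant.

- A *doubling at $\sigma\ge1$* has threshold $\sigma$ and $q=\rho=0$. It stretches the graph of $g$ to the right of $\sigma$ horizontally by a factor of two.
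- An *offer* has its threshold beyond the last breakpoint of $g$. It inserts a segment of slope $\rho$ and width $q$ into the graph, in order of slope. A penalty also lowers the whole graph by $\rho q$.

We group periods into stages. At the end of stage $k$ there will be *corners* $(P_i,Q_i)$, one for each element of $B_k$, with $1=P_0<P_1<\cdots$ and $Q_0>Q_1>\cdots>0$. The values $g(P_i)$ list $B_k$. The slope of $g$ is $Q_i$ on $[P_i,P_{i+1}]$ and zero after the last corner. Stage 0 has the single corner $(1,1)$.

To begin stage $k+1$, place *marker* $i$ at the least $p$ with $g(p)=\alpha_i$, for $i=0,\ldots,r$. Give it the price $Q$ of the last corner at or before this position. The stage has three parts.

First, perform $N\ge1$ rounds. A round consists of a doubling at the current position of marker $j$, for each $j=0,\ldots,r$. In this doubling, markers $i\ge j$ move with the graph and halve their prices, while markers $i<j$ are unchanged. These moves satisfy C1–C3 with $\nu=0$, and with $\mu=\pi_n$ or $\mu=0$, respectively. Denote the resulting prices by $Q'_i$. Then $Q'_{i+1}\le2^{-N}Q'_i$. If markers $i$ and $i+1$ have different positions, the slope of $g$ between them is $Q'_i$.

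Second, for $j=0,\ldots,r-1$, make an offer of rate $Q'_j$ and size $\Delta_j/Q'_j$. It is a penalty if $j<i^*$ and a reward otherwise. Marker $i$ accepts it in full if $j<i$ and declines it otherwise, with $z=u$. These moves satisfy C1–C3 with $\mu=0$ and $\nu=Q'_i$. The gain of marker $i$ changes from $\alpha_i$ to $\beta_i$, and the markers become the new corners.

Third, add $T_{k+1}$ *idle* periods, that is, offers of size zero.

Consider the product of a marker's position and price. A doubling never increases it, and each round at least halves it. The offers increase it by at most $2^{-N}\sum_j\Delta_j$ in total. So the number $\epsilon_k=\max_iP_iQ_i$ at the end of stage $k\ge1$ can be made as small as we wish by taking $N$ large in that stage. The sets $B_k$ and the numbers $T_k$ were fixed in advance. We may therefore require

$$(\#B_k+T_k+2\,\#B_{k+1})\,\epsilon_k\le2^{-k}.\tag{10}$$

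*Step 3: every $t\in E$ is a gain.* By (a), there is $k_0\ge1$ such that the cell of $t$ determines a corner at the end of each stage $k\ge k_0$. Let $(P,Q)$ be the first of these corners. Since $Q$ is a supergradient of $g$ at $P$, a plan attaining $g(P)$ is optimal for the finite program with a terminal charge of $Q$ per unit of state. This plan ends at $P$, since $g$ is strictly increasing up to $P$. Finite linear programming duality supplies complementary dual variables for this initial part, with final state price $Q$.

Thereafter, follow the markers that correspond to the cells of $t$. In stage $k+1$, the sum of $\pi_np_n$ is at most

$$2\,\#B_{k+1}\,\epsilon_k+(\#B_{k+1}+T_{k+1})\,\epsilon_{k+1}.$$

These bounds are summable by (10). All non-zero gains after stage $k_0$ have the sign of $t$, and the total gain through stage $k$ is $H_k(t)\to t$. Lemma 5.1 gives a certificate of gain $t$.

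*Step 4: there are no other gains.* Take any certificate. Let $\gamma_k$ be its gain through stage $k$, and let $\hat\gamma_k$ be the largest element of $B_k$ not exceeding $\gamma_k$. In each idle period $n$ of that stage, (1) shows that $\gamma_k=g(p_n)$ and that $\pi_n$ is a supergradient of $g$ at $p_n$. Hence $0\le\gamma_k-\hat\gamma_k\le e_n$. Since $\sum e_n<\infty$,

$$T_k(\gamma_k-\hat\gamma_k)\to0.\tag{11}$$

Suppose $\hat\gamma_{k+1}=\beta_i$. The plan is optimal for its state at the end of stage $k+1$. It must therefore allocate that state optimally among the offers of the stage and the segments of the graph that existed just before them. As in a continuous knapsack problem, it uses in full every segment and offer of slope $Q'_j$ with $j<i$, and none with $j>i$. Those of slope $Q'_i$ contribute $\gamma_{k+1}-\beta_i$ in total. Counting only the old segments gives

$$0\le\gamma_k-\alpha_i\le\gamma_{k+1}-\beta_i.$$

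By (11), $|\hat\gamma_k-\alpha_i|\le2/T_k$ for large $k$. The choice of $T_k$ then gives $\hat\gamma_k=\alpha_i$. The marked cells with values $\hat\gamma_k$ are thus eventually nested. By (b) and (11), the total gain is in $E$. ∎

## 6 Two state variables realize all analytic sets

With two liabilities, we can let one increase and the other decrease with an initial decision $\theta$. An offer can then be directed to any chosen interval of values of $\theta$.

**Theorem 6.1. Realization with two state variables:** *The sets $\Sigma(A_2,b,c)$, as $b$ and $c$ vary, are exactly the analytic subsets of $\mathbb R$.*

We first encode an analytic set by payments on a binary tree, using a standard Suslin scheme argument (see [7] for such schemes).

**Lemma 6.2.** *Let $S\subseteq\mathbb R$ be non-empty and analytic. There are a real number $c_0$, a non-negative reward for each non-empty binary word, and a penalty of at least 1 for each word $0^m$, $m\ge1$, with the following property. For every infinite binary sequence other than $000\ldots$, the rewards and penalties of its prefixes have finite sums, and the resulting numbers*

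$$c_0+\sum\text{penalties}-\sum\text{rewards}$$

*are exactly the elements of $S$.*

*Proof.* Write $S=f(\mathbb N^{\mathbb N})$ with $f$ continuous, and fix a complete metric on $\mathbb N^{\mathbb N}$. Every non-empty closed set $\Omega$ is a countable union of closed sets on which $f$ attains its maximum. Indeed, take the sets $\Omega\cap\{f\le f(\omega_m)\}$, where $\omega_m\in\Omega$ and $(f(\omega_m))$ is cofinal in $f(\Omega)$.

We can therefore choose non-empty closed sets $\Omega_s$, indexed by finite sequences $s$ of non-negative integers, with $\Omega_\emptyset=\mathbb N^{\mathbb N}$ and $\Omega_s=\bigcup_m\Omega_{sm}$. For $s\ne\emptyset$, we require that $\Omega_s$ have diameter at most $2^{-|s|}$ and that $f$ attain a maximum $h(s)$ on it. Every $h(s)$ belongs to $S$. Along each infinite branch, $h$ decreases to a point of $S$, and every point of $S$ arises in this way.

Put $c_0=h(0)$. Give the word $0^m$ a penalty and a reward, both at least 1, whose difference is $h(m)-h(m-1)$. For $j\ge2$, give the word $0^{m_1}1\cdots0^{m_j}1$ the reward

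$$h(m_1,\ldots,m_{j-1})-h(m_1,\ldots,m_j).$$

All other rewards are zero. The sums telescope to some $h(s)$ if the binary sequence has finitely many ones, and to the limit of $h$ along a branch otherwise. ∎

*Proof of Theorem 6.1.* Necessity is in Lemma 2.1. For sufficiency, take $c_0$ and the payments from Lemma 6.2.

*Step 1: a Cantor set and a list of tasks.* Put $L_k=2^{k+5}$ and $\delta_k=2^{-L_k}$. Start with $K_0=[1/2,1/2+\delta_0]$. Obtain $K_k$ by keeping the two end intervals of length $\delta_k$ in each interval of $K_{k-1}$. Label these intervals by binary words, with 0 for left. Each point of $K=\bigcap K_k$ then has a binary address.

A *task* consists of a closed interval $I$, an amount $\ell\in[0,1]$, and a type, reward or penalty. It will pay a reward $\ell$ to the points of $K$ in $I$, or charge a penalty $\ell$ to the points of $K$ outside $I$. Stage $k\ge1$ has the following tasks.

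1. For each non-empty word of length at most $k$, there is a reward task on the interval of that word.
2. For each $m\le k$, there is a penalty task on the convex hull of the points of $K$ whose addresses do not begin with $0^m$.
3. For each component of $\{\theta\in[0,1]:\operatorname{dist}(\theta,K_k)\ge2\delta_k\}$, there is a reward task of amount 1.

In the first two cases, the amount is the smaller of 1 and the part of the corresponding payment not assigned in earlier stages. Stage $k$ has at most $2^{k+2}$ tasks. In each of them, all points of $K\setminus I$ are more than $\delta_k$ away from $I$.

*Step 2: the data.* A task of stage $k$ that begins after period $n_0$ occupies $n_0+L_k+1$ periods. In all of these, put $\tau_n=\min I-\delta_k$ and $\tau'_n=\max I+\delta_k$. The last period has an offer of the task's type, with

$$q_n=2^{n_0},\qquad\rho_n=\ell\,2^{-n_0}.$$

The other periods have $q_n=\rho_n=0$. Starting from $F_0(\theta)=\theta$ and $G_0(\theta)=1-\theta$ on $\mathbb R$, define

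$$\sigma_n^1=F_{n-1}(\tau_n),\qquad F_n=F_{n-1}+(F_{n-1}-\sigma_n^1)^+,$$

$$\sigma_n^2=G_{n-1}(\tau'_n),\qquad G_n=G_{n-1}+(G_{n-1}-\sigma_n^2)^+.$$

Period $n$ doubles the slope of $F$ to the right of $\tau_n$ and the slope of $G$ to the left of $\tau'_n$. Both functions remain convex, with $F_n$ increasing and $G_n$ decreasing.

Before the last period $n$ of a task, these slopes have been doubled $n_0+L_k$ times within the task. Hence

$$F_{n-1}(\theta)-\sigma_n^1\ge q_n,\qquad G_{n-1}(\theta)-\sigma_n^2\ge q_n,\qquad\theta\in I.\tag{12}$$

On the other sides of $\tau_n$ and $\tau'_n$, the task has not changed the slopes. At points of differentiability, we thus have

$$1/F_n'(\theta)\ge\rho_n\ \text{ if }\theta<\tau_n,\qquad 1/|G_n'(\theta)|\ge\rho_n\ \text{ if }\theta>\tau'_n.\tag{13}$$

*Step 3: every element of $S$ is a value.* Fix $\theta\in K$ with address different from $000\ldots$. No $\tau_n$ or $\tau_n'$ lies in $K$, so we may put

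$$p_n=\big(F_n(\theta),G_n(\theta)\big),\qquad\pi_n=\big(1/F_n'(\theta),\,1/|G_n'(\theta)|\big).$$

Give the initial constraint the dual variable $c_0+1$. Both variables of period 0 then have reduced cost zero. Let $\mu_n^l=\pi_n^l$ if $z_n^l>0$, and $\mu_n^l=0$ otherwise.

At the end of a task, set $u_n=q_n$ if $\theta\in I$, which is feasible by (12). If $\theta<\tau_n$, then $z_n^1=0$, and we set $u_n=0$ and $\nu_n^1=\rho_n$. If $\theta>\tau'_n$, do the same with the second liability. All other $\nu_n^l$ are zero. Conditions C1–C3 hold by (13). The costs incurred are the payments of Lemma 6.2 along the address of $\theta$, so they converge absolutely.

It remains to bound $\sum\pi_n\cdot p_n$. Let $\tau$ be the left doubling point of the stage-$k$ task for the interval of $K_k$ that contains $\theta$. Then $0<\theta-\tau\le2\delta_k$. In every period after stage $k$, the slope of $F_n$ to the left of $\tau$ is at most $\delta_kF_n'(\theta)$. Since $F_n(-1)=-1$,

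$$F_n(\theta)\le\int_{-1}^{\theta}F_n'\le4\delta_kF_n'(\theta).$$

The same argument applies to $G_n$. Thus $\pi_n\cdot p_n\le8\delta_k$ throughout stage $k+1$.

There are at most $2^{k+4}$ tasks through stage $k+1$, and each takes the period count from $n_0$ to at most $2n_0+L_{k+1}+1$. That stage therefore ends by period $2^{2^{k+4}}(L_{k+1}+1)$. Since

$$\sum_k 2^{2^{k+4}}\,(2^{k+6}+1)\,2^{-2^{k+5}}<\infty,$$

Lemma 5.1 gives a certificate. By Lemma 6.2, $S\subseteq\Sigma$.

*Step 4: there are no other values.* Take any certificate and put $\theta=p_0^1$. By (6) and (7), the intervals

$$J_n=\{\theta'\in[0,1]:F_n(\theta')\le p_n^1,\ G_n(\theta')\le p_n^2\}$$

increase with $n$ and contain $\theta$. Whenever $\rho_n>0$, we have $u_n=\min\{q_n,z_n^1,z_n^2\}$. Otherwise, raising $u_n$ would lower the cost without changing the state, contrary to (1). By (7) and (12), a reward task ending in period $n$ is therefore paid in full if its interval meets $J_{n-1}$.

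If some $J_n$ contained a point outside $K$, the tasks of the third kind would pay a reward of 1 in every sufficiently late stage. The cost series would then diverge. So each $J_n$ is an interval contained in $K$, which forces $J_n=\{\theta\}$ and $\theta\in K\subset(0,1)$.

It follows that $p_n=(F_n(\theta),G_n(\theta))$, since a strict inequality in either coordinate would make $J_n$ non-degenerate. The costs incurred are thus the payments along the address of $\theta$. That address is not $000\ldots$, because the penalties would then have infinite sum and the cost series would not converge absolutely. By Lemma 6.2, the value belongs to $S$. ∎

Taking $S=\mathbb R$ and applying Lemma 2.1 gives a single CILP, with at most ten variables per period, for which every real number is the common, attained optimal value of the primal and its natural dual on some pair of weighted $l_\infty$ and $l_1$ spaces.
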